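# Closed Orbits and the Maximum Stable Delay of Planar Switched Systems with Two Modes or Analytic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study planar switched systems whose transitions may be detected late. The undelayed system is assumed to have a globally asymptotically stable equilibrium away from the switching set. Legat et al. showed that the maximum stable delay is the threshold at which closed orbits appear, assuming two modes, a global Poincaré curve, two transversality conditions and a bound on the delay. For two modes we drop the other hypotheses and prove that, for every delay, closed orbits and unbounded trajectories are the only obstructions to stability. For any finite number of analytic modes on a semianalytic partition, we prove that the maximum stable delay is the threshold at which one of these obstructions appears. For globally Lipschitz fields, a rotation condition at infinity removes the second obstruction. Examples show that unbounded trajectories cannot be ignored in general, and that the result fails for four $C^\infty$ modes in the plane and for two polynomial modes in dimension three.

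## I. Introduction

A simulator notices that a switched system has crossed a switching surface only some time after the event. Until then it integrates the wrong vector field, and this can destroy stability. The supremum of the lags that are harmless is the Maximum Stable Delay (MSD), denoted $\sigma$.

Legat et al. [1, Theorem 1] proved that $\sigma$ equals the infimum $\hat\sigma$ of the delays that allow a closed orbit. Their systems are planar and have two modes. They require a Poincaré curve running from the equilibrium to infinity, a prescribed order in which trajectories meet this curve and the switching surface, and two transversality conditions. They also require the unknown $\sigma$ to be smaller than a transit time $T_2$. They leave the case of more modes open.

**Contributions.** Let $\sigma_\infty$ be the infimum of the delays that allow an unbounded trajectory. Suppose that the undelayed planar system has a globally asymptotically stable equilibrium off the switching set. We prove (Section IV) that
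$$\sigma=\min(\hat\sigma,\sigma_\infty)$$
in each of the following cases:

1. There are two modes, with locally Lipschitz vector fields and arbitrary closed domains covering the plane. Here the characterization of stability holds for each individual delay.
2. There are finitely many modes, with analytic vector fields on a semianalytic partition. This includes piecewise affine and piecewise polynomial systems on polygonal partitions.

Neither case needs a Poincaré curve, transversality or a bound on the delay. Our trajectories and closed orbits may include sliding motion, and Remark 2 treats the convention that excludes it. If the fields are also globally Lipschitz and a rotation condition holds at infinity, we obtain $\sigma=\hat\sigma$. This covers the setting of [1]. Section V gives an application and three counterexamples that delimit the theorem.

**Related Work.** Lyapunov estimates of the MSD appear in [2]. Poincaré–Bendixson theorems are known for differential inclusions [3], piecewise smooth vector fields [4] and deterministic hybrid systems with resets [5]. The closest recent result is that of Bochi and Morris [6]. They find a periodic or constant curve in every nonempty compact shift-invariant family of curves on the sphere that is closed under concatenation. Delayed systems lack this closure property, because two trajectories can cross in different modes without either being allowed to continue as the other. Example 2 shows that the conclusion can then fail.

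Like [6], which attributes an earlier sketch to Pyatnitskiy and Rapoport, we first pass to a recurrent trajectory. Our topology on trajectories is that of the control flow in [7]. Closing a recurrent orbit by pushing it sideways is an idea that goes back to Peixoto [8]. Here the push comes from moving a single transition.

## II. Motivating Example: Instability without a Closed Orbit

Let $f_1(x)=-x$ and $f_2(x)=(1,0)$. Use $f_2$ where $(x_2-2)^2\le\cos x_1$, and $f_1$ elsewhere. The domain of the second mode is a row of islands separated by gaps of width $\pi$.

Without delay, every trajectory converges to the origin. With a delay of $\pi$, the state can pass from island to island along $x(t)=(t,2)$. Yet no delay creates a closed orbit (Example 1 gives the details). So the hypotheses of [1] cannot simply be deleted.

Our **research question** is whether escape to infinity is the only way in which a planar system can lose stability without acquiring a closed orbit.

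## III. Problem Formulation

**Definition 1 (Switched system).** A system $\mathcal S$ consists of a finite set $Q$ of modes, locally Lipschitz vector fields $f_q$ on $\mathbb R^n$, and closed domains $D_q$ that cover $\mathbb R^n$. It is *analytic* if the $f_q$ are real-analytic and the $D_q$ are semianalytic, are the closures of their interiors, and have pairwise disjoint interiors.

A set is semianalytic if, near every point of $\mathbb R^n$, it is a finite Boolean combination of sets defined by analytic inequalities. The bi-modal automata of [1] have $D_1=\{g\le0\}$ and $D_2=\{g\ge0\}$. We write $\phi_q(z,t)$ for the flow of $f_q$.

With delay $H$, a mode can be entered only in its domain, and can be kept outside its domain for at most $H$ consecutive units of time.

**Definition 2 (Delayed trajectory).** Let $I$ be an interval that contains its left endpoint if it has one. Let $\lambda=(\lambda_q)_{q\in Q}$ be a measurable probability vector on $I$, and let $x$ be a locally absolutely continuous solution of
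$$\dot x=\sum_q\lambda_q f_q(x).$$
We say that $x$ is *in mode $q$* on an interval if $\lambda_q=1$ almost everywhere on it. Mode $q$ is *available* at time $t$ if there is a *witness* $s\in I\cap[t-H,t]$ such that $x(s)\in D_q$ and $x$ is in mode $q$ on $[s,t]$. The choice $s=t$ is allowed.

The pair $(x,\lambda)$, or $x$ for short, is a *trajectory of $\mathcal S_H$* if, for almost every $t$, every mode $q$ with $\lambda_q(t)>0$ is available at $t$.

The trajectories of $\mathcal S:=\mathcal S_0$ are the solutions of
$$\dot x\in F(x):=\operatorname{conv}\{f_q(x): x\in D_q\}.$$
Since $F$ is upper semicontinuous with compact convex values, they exist locally through every point, both forward and backward in time [3]. Increasing $H$ enlarges the set of trajectories.

A trajectory is *ordinary* if it consists of locally finitely many pieces, each in one mode. These are the trajectories considered in [1]. It has *bounded switching rate* if, in addition, the number of transitions in intervals of length one is bounded.

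We call $x^*$ *globally asymptotically stable* (GAS) for $\mathcal S_H$ if it is Lyapunov stable and every maximal trajectory starting at time $0$ is defined on $[0,\infty)$ and converges to $x^*$. The following assumption is in force throughout.

**Assumption 1.** The point $x^*$ is GAS for $\mathcal S$, and $D_1$ is the only domain that contains it.

In particular, $0\notin F(z)$ for $z\ne x^*$.

**Problem 1.** Characterize $\sigma=\sup\{H\ge 0: x^*\text{ is GAS for }\mathcal S_H\}$.

## IV. Orbit and Stability

**Definition 3 (Closed orbit).** A *closed orbit* of $\mathcal S_H$ is a nonconstant trajectory on a compact interval $[s,t]$ with $x(s)=x(t)$.

With the convention $\inf\emptyset=\infty$, we set
$$\hat\sigma=\inf\{H:\mathcal S_H\text{ has a closed orbit}\},$$
$$\sigma_\infty=\inf\{H:\mathcal S_H\text{ has an unbounded trajectory}\}.$$
Unboundedness always refers to forward time and includes blow-up in finite time. The lemmas and propositions of this section are proved in the Appendix.

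A self-intersection need not produce a closed orbit, because the mode used on the first passage may be unavailable on the second. We therefore distinguish two kinds of times. A time $t$ is *late in mode $q$* if $x$ is in mode $q$ near $t$ and $x(t)\notin D_q$. A time that is not late is *free*.

**Lemma 1.** Let $x$ be a trajectory of $\mathcal S_H$.

1. Mode $q$ is available at every time in the essential support of $\lambda_q$.
2. The late times form an open set. Each component has a single mode $q$, has length at most $H$, and starts at a free time at which $x\in D_q$.
3. The restriction of $x$ to an interval that starts at a free time is a trajectory.
4. A trajectory ending at $z$, followed by a trajectory starting at $z$, is a trajectory.

By item 4, a closed orbit can be repeated forever, so it rules out GAS. We call a trajectory *nowhere constant* if it is constant on no nondegenerate interval.

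**Lemma 2.** Let $x$ be a nowhere constant trajectory with $x(s)=x(t)$ for some $s<t$. Suppose that $s$ is free, or that $x$ is in the same mode just before $s$ and just before $t$. Then a restriction of $x$ is a closed orbit. In particular, this conclusion holds if $x$ visits some point infinitely often.

By Assumption 1, $x^*$ has an open neighbourhood $N$ that meets only $D_1$, is forward invariant under $f_1$, and is attracted to $x^*$ by $f_1$. A trajectory that is in $N$ at a free time follows $f_1$ from then on. Hence $x^*$ is Lyapunov stable for every $H$. Moreover, a trajectory on $[0,\infty)$ fails to converge to $x^*$ if and only if
$$\lambda_1=0\quad\text{almost everywhere on }\{t:x(t)\in N\}.\tag{1}$$
Such a trajectory may still pass through $N$ at late times.

Trajectories are said to converge if the states converge locally uniformly and the weights $\lambda$ converge weak-$*$ on compact intervals. The *shifts* of $x$ are the trajectories $x(T+\cdot)$.

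**Lemma 3.**

1. Consider trajectories of $\mathcal S_H$ whose intervals of definition exhaust $\mathbb R$ and which are uniformly bounded on each compact interval. A subsequence converges to a trajectory of $\mathcal S_H$ on $\mathbb R$. Property (1) passes to the limit.
2. Let $x$ be a bounded trajectory on $[0,\infty)$ that does not converge to $x^*$. There is a nonempty compact metrizable set $M$ of limits of shifts of $x$, taken as $T\to\infty$, with the following properties. Every $y\in M$ is nowhere constant, and its shifts lie in $M$ and accumulate on every element of $M$, both as $T\to+\infty$ and as $T\to-\infty$. If $x$ has bounded switching rate, every $y\in M$ is ordinary.

For the rest of this section, $n=2$. Let $L$ be a closed segment or a properly embedded closed $C^1$ half-line. Parametrize it by a real *height*, and call one of its sides positive. A *return arc from $a$ to $b$* leaves $L$ at height $a$ on the positive side and next meets $L$ at height $b$, arriving from the negative side. For a half-line we allow $a=\infty$, meaning that the arc comes from infinity.

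**Lemma 4.** If $a<a'$ and $b>b'$, then a return arc from $a$ to $b$ and a return arc from $a'$ to $b'$ have a common point that is not in the relative interior of $L$.

A recurrent trajectory that is not periodic is thus forced to cross itself. With two modes, recurrence allows us to reverse the order of the two passages, and one of the two orders closes an orbit.

**Proposition 1.** Let $\mathcal S$ be planar with two modes. If $\mathcal S_H$ has a bounded trajectory $x$ on $[0,\infty)$ that does not converge to $x^*$, then the $\omega$-limit set of $x$ contains a closed orbit of $\mathcal S_H$.

With more modes, both passages can be late over the domain of a third mode, and the crossing is of no use. We move a transition instead, at the cost of an arbitrarily small extra delay.

**Proposition 2.** Let $\mathcal S$ be planar and analytic. If $\mathcal S_H$ has a bounded trajectory $x$ on $[0,\infty)$ that does not converge to $x^*$, then $\mathcal S_{H'}$ has a closed orbit for every $H'>H$.

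In both propositions, the closed orbit can be taken ordinary if $x$ has bounded switching rate. We now turn to unbounded trajectories.

**Definition 4 (Poincaré ray).** A properly embedded closed $C^1$ half-line $R$ is a *Poincaré ray* of $\mathcal S_H$ if:

1. the trajectories of $\mathcal S$ and the unbounded trajectories of $\mathcal S_H$ meet $R$ only transversally, from the negative side to the positive side; and
2. every unbounded trajectory of $\mathcal S_H$ meets $R$ at a point other than its endpoint.

The ray may start anywhere and may cross the switching set. Condition 1 holds for all $H$ if every $f_q$ points strictly to the positive side of $R$.

**Proposition 3.** Let $\mathcal S$ be planar with globally Lipschitz vector fields. If $\mathcal S_H$ has a Poincaré ray and an unbounded trajectory, then it also has a bounded trajectory on $[0,\infty)$ that does not converge to $x^*$.

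**Theorem 1.** Let $\mathcal S$ be a planar switched system satisfying Assumption 1.

1. If $\mathcal S$ has two modes then, for every $H\ge0$, $x^*$ is GAS for $\mathcal S_H$ if and only if $\mathcal S_H$ has neither a closed orbit nor an unbounded trajectory.
2. If $\mathcal S$ has two modes, or is analytic with any finite number of modes, then
$$\sigma=\min(\hat\sigma,\sigma_\infty).$$
3. In either case of item 2, if the vector fields are globally Lipschitz and $\mathcal S_{H_0}$ has a Poincaré ray for some $H_0>\sigma$, then $\sigma=\hat\sigma$.

*Proof.* A bounded trajectory on a bounded interval can be continued by a trajectory of $\mathcal S$. Since Lyapunov stability always holds, GAS fails exactly when there is an unbounded trajectory, or a bounded one on $[0,\infty)$ that does not converge to $x^*$. Proposition 1 gives item 1.

Both obstructions rule out GAS, so $\sigma\le\min(\hat\sigma,\sigma_\infty)$. If $H>\sigma$, then either $\sigma_\infty\le H$, or Proposition 1 or 2 gives $\hat\sigma\le H$. This proves item 2.

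If $\sigma<H\le H_0$, the given ray is also a Poincaré ray of $\mathcal S_H$. By Proposition 3, there is then always a bounded trajectory that does not converge to $x^*$. Hence $\hat\sigma\le H$, which proves item 3. ∎

**Remark 1.** In the proof of [1, Lemma 3], Assumptions 1 and 2 of that paper and the bound $H<T_2$ are used to show that every nonconvergent trajectory meets the Poincaré curve infinitely often, always in mode 1. These meetings lie outside $N$. Removing a short initial piece of the curve therefore leaves a Poincaré ray. For Lipschitz systems whose trajectories are all ordinary, as presupposed in [1], item 3 thus yields the identity of [1] without its transversality Assumptions 3 and 4.

**Remark 2.** Items 1 and 2 remain true if only ordinary trajectories are admitted throughout, including in Assumption 1, provided that every bounded ordinary trajectory has bounded switching rate. The Appendix gives the small changes needed.

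## V. Results

We first give a class of systems for which closed orbits alone determine the MSD, however large it is.

**Corollary 1.** Let $\mathcal S$ be a planar piecewise affine system on a locally finite polygonal partition, with finitely many modes $f_q(z)=A_qz+b_q$, satisfying Assumption 1. If all $A_q$ have nonreal eigenvalues and rotate in the same direction, then $\sigma=\hat\sigma$.

*Proof.* The quadratic forms $\det(z,A_qz)$ are definite and have the same sign, say positive. So there are $r,c>0$ such that the polar angle increases at rate at least $c$ in every mode on $\{|z|\ge r\}$. By linear growth, an unbounded trajectory spends arbitrarily long intervals in $\{|z|>r\}$. Hence $[r,\infty)\times\{0\}$ is a Poincaré ray for every $H$. Theorem 1 applies if $\sigma<\infty$, and otherwise $\hat\sigma\ge\sigma=\infty$. ∎

The next examples mark the limits of Theorem 1. In each, $x^*=0$ and its Lyapunov stability is immediate.

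**Example 1 ($\sigma_\infty$ cannot be omitted).** The system of Section II is analytic and has two modes. Its trajectories satisfy
$$\dot x_1=1-\lambda_1(1+x_1),\qquad \dot x_2=-\lambda_1x_2 .$$
Without delay, $|x_1|$ decreases wherever $\cos x_1<0$, so $x_1$ is bounded. The first equation forces $\int_0^\infty\lambda_1=\infty$, so $x_2\to0$. The trajectory then stays in mode 1 and converges. Thus Assumption 1 holds.

For any delay, a closed orbit would have $\lambda_1=0$ almost everywhere or $x_2\equiv0$. In the first case $x_1$ increases, and in the second mode 2 is never available. Both are impossible. Hence $\sigma\le\pi$ while $\hat\sigma=\infty$.

**Example 2 (Analytic cannot be replaced by $C^\infty$).** Fix an irrational $a\in(0,1)$ and a smooth $\beta\ge0$ supported in $(-1,1)$, with $\int\beta=1$ and $\beta(0)>0$. Let
$$D_2=[0,a]\times[1,2],\quad D_3=[a,1]\times[1,2],\quad D_4=[0,1]\times[-2,-1],$$
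and let $D_1$ be the closure of the rest of the plane. Set
$$f_1=(-\beta(x_2)x_1,\,-x_2),\qquad f_2=((1-a)\beta(x_2),\,-1),$$
$$f_3=(-a\beta(x_2),\,-1),\qquad f_4=(0,1).$$
A trajectory that is in the strip $|x_2|<1$ at a free time follows $f_1$ to the origin. Every undelayed trajectory enters the strip, so Assumption 1 holds.

Now consider a delayed trajectory with no free time in the strip. Its coordinate $x_1$ changes only during downward crossings of the strip. Each of these subtracts $a$ modulo $1$ and keeps $x_1$ in $[0,1]$. Also $|x_2|\le\max(|x_2(0)|,H+2)$. Therefore $\sigma_\infty=\infty$.

A closed orbit cannot stay on one side of the strip, since $|x_2|$ would decrease. So it crosses downward $k\ge1$ times, which requires $ka\in\mathbb Z$. Therefore $\hat\sigma=\infty$. However, $\mathcal S_2$ has trajectories that bounce forever between the lines $x_2=\pm1$, so $\sigma\le2$.

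Taking $\beta\equiv1/2$ instead gives a piecewise affine system. For $H=2$, each crossing uses the whole delay and must be followed at once by a return into the strip. The same argument shows that $\mathcal S_2$ has bouncing trajectories but no closed orbit. So Proposition 2 fails for $H'=H$.

**Example 3 (The theorem fails in dimension three).** Let $D_2$ be the closed unit ball centred at $(3,0,0)$, and let $D_1$ be the closure of its complement. For an irrational $\alpha>0$, let $f_1=-x$ and
$$f_2=\Big(x_1x_3-\alpha x_2,\;\; x_2x_3+\alpha x_1,\;\; \tfrac12(1+x_3^2-x_1^2-x_2^2)\Big).$$
Use cylindrical coordinates $(r,\theta,x_3)$, and put $w=(x_3+ir-i)/(x_3+ir+i)$. In mode 2 we have $\dot\theta=\alpha$ and $\dot w=iw$. So $f_2$ is an irrational linear flow on each torus $|w|=\text{const}\in(0,1)$. These tori are level sets of $V=(1+|x|^2)/r$. The axis $r=0$ is invariant in both modes and misses $D_2$. Off the axis, every trajectory satisfies
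$$\dot\theta=\alpha\lambda_2,\qquad \dot V=\lambda_1(1-|x|^2)/r.$$

An undelayed trajectory is bounded and cannot rotate through the sector $\cos\theta\le0$. Hence $\int_0^\infty\lambda_2<\infty$. Since $\dot x=-x+\lambda_2(x+f_2)$, it converges to the origin, and Assumption 1 holds.

For any delay, mode 2 is available only in the compact set $\{V\le\max_{D_2}V\}$, so $\sigma_\infty=\infty$. The $f_2$-orbit of $(3,0,0)$ returns to $D_2$ with bounded gaps, so $\sigma<\infty$.

A closed orbit cannot use mode 1 in $\{|x|<2\}$, since it would then converge. The formula for $\dot V$ therefore forces $\lambda_1=0$ almost everywhere. No periodic orbit of $f_2$ meets $D_2$, so $\hat\sigma=\infty$.

## VI. Conclusion

For planar systems that satisfy Assumption 1 and have two modes or analytic data, the MSD is the threshold at which a closed orbit or an unbounded trajectory appears. The statement fails in dimension three and for four smooth modes. We have not decided the case of three nonanalytic planar modes. We also give no bound on the number of transitions in the closed orbit, which would be needed to extend the numerical procedure of [1] to this generality.

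## Appendix: Proofs

We use two classical facts about locally Lipschitz vector fields on open subsets of the plane [9, Chapter VII]. The successive intersections of an orbit with a transversal segment are monotone along the segment. A nonconstant orbit that meets its own $\omega$-limit set is periodic.

### Proof of Lemma 1

A limit of witnesses is a witness, so the times at which $q$ is available form a closed set. This gives item 1.

Openness in item 2 holds because $D_q$ is closed. If $t$ is late in mode $q$, take its last witness $s$. Then $0<t-s\le H$ and all times in $(s,t]$ are late in mode $q$. The time $s$ is free because $x(s)\in D_q$.

For item 3, let $s$ be free, and suppose that $q$ is available at $t>s$ with a witness before $s$. Then $x$ is in mode $q$ near $s$. Since $s$ is free, $x(s)\in D_q$, so $s$ is also a witness.

Item 4 holds because concatenation preserves witnesses. ∎

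### Proof of Lemma 2

If $s$ is free, the restriction to $[s,t]$ is a closed orbit by Lemma 1.

Otherwise $s$ is late in the common mode $q$. This mode is available at both $s$ and $t$, and $x(s)\notin D_q$. Going backward from either time, $x$ follows the same $f_q$-orbit until it first reaches $D_q$, after the same duration $d$. Thus $x(s-d)=x(t-d)$, and $s-d$ is free. The first case applies.

Finally, among infinitely many visits to a point, either a free visit precedes another visit, or two visits are late in the same mode. ∎

### Proof of Lemma 3

The Arzelà–Ascoli theorem and weak-$*$ compactness give a subsequence $(x_k,\lambda^k)\to(y,\lambda)$. The integral form of the differential equation passes to the limit.

Let $t$ lie in the essential support of $\lambda_q$. The integral of $\lambda^k_q$ over any neighbourhood of $t$ is eventually positive. So $q$ is available for $x_k$ at some times $t_k\to t$. Along a subsequence, witnesses of $t_k$ converge to some $s\in[t-H,t]$. Then $y(s)\in D_q$ and $\lambda_q=1$ almost everywhere on $[s,t]$. Hence $y$ is a trajectory. Property (1) passes to the limit because $N$ is open.

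For item 2, the limits of shifts of $x$ form a nonempty compact metrizable set on which the shifts act as a continuous flow. Let $M$ be a minimal nonempty closed invariant subset. Minimality gives the accumulation property. A bound on the switching rate passes to limits, by extracting convergent sequences of transition times.

Suppose that $y\in M$ equals $z$ on an open interval. If a time in this interval were late in mode $q$, then $f_q(z)=0$. By uniqueness, $y$ would equal $z$ back to the start of the late component, contradicting $z\notin D_q$. So the interval consists of free times. By item 3 of Lemma 1, $0\in F(z)$, and hence $z=x^*$. But a free time in $N$ contradicts (1). ∎

### Proof of Lemma 4

Cut the sphere $\mathbb R^2\cup\{\infty\}$ along the closure of $L$. The result is a closed disc whose boundary consists of a positive and a negative copy of that closure. The ends of the two arcs lie on the boundary in the cyclic order $a^+,a'^+,b^-,b'^-$. By the Jordan curve theorem, the arcs meet in the closed disc. They touch its boundary only at their ends, and two of these ends can coincide only at an endpoint of $L$. ∎

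### Proof of Proposition 1

Take $y\in M$. Its image lies in the $\omega$-limit set of $x$. We show that a restriction of $y$ is a closed orbit, which also proves the assertion about ordinary orbits. Suppose not. By Lemma 2, $y$ visits each point finitely often, and
$$y(s)=y(t),\ s<t\quad\Longrightarrow\quad s\text{ is late}.\tag{2}$$

*A transversal.* If $y$ stayed in one mode, it would be a recurrent orbit of a planar vector field, hence periodic. So $y$ uses both modes and meets both domains. By connectedness it meets $D_1\cap D_2$, say at $z=y(0)$. Since $z\neq x^*$,
$$0\notin\operatorname{conv}\{f_1(z),f_2(z)\}.\tag{3}$$
Hence there is a vector $\nu$ with $\nu\cdot f_1>0$ and $\nu\cdot f_2>0$ near $z$. Let $L$ be a short segment orthogonal to $\nu$, with $z$ in its relative interior. Every trajectory that meets $L$ crosses it in the direction of $\nu$. In particular $y$ meets $L$ at a discrete set of times. After shortening $L$, we may assume that $y$ avoids its endpoints.

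*Two arcs in opposite order.* Let $0=t_0<t_1<\cdots$ be the nonnegative crossing times, and let $\ell_0,\ell_1,\dots$ be their heights. By recurrence, a subsequence of the heights tends to $\ell_0$. The heights are not all equal, so the sequence is not monotone. It therefore has two increments of opposite signs with only zero increments between them. This gives $i<j$ with
$$(\ell_i-\ell_j)(\ell_{i+1}-\ell_{j+1})<0.$$

*Repeating the first arc after the second.* Choose $T_k\to\infty$ with $y(T_k+\cdot)\to y$. By transversality, for large $k$ the trajectory $y$ has a return arc $A_k$ whose end times are $T_k+t_i+o(1)$ and $T_k+t_{i+1}+o(1)$. Its end heights tend to $\ell_i$ and $\ell_{i+1}$.

By Lemma 4, $A_k$ meets $y([t_j,t_{j+1}])$ outside $L$. Write the common point as
$$y(s_k)=y(T_k+r_k),\qquad s_k\in(t_j,t_{j+1}),$$
where $T_k+r_k$ is a time of $A_k$. By (2), $s_k$ is late for large $k$. Along a subsequence, $s_k\to s\in[t_j,t_{j+1}]$ and $r_k\to r\in[t_i,t_{i+1}]$. Then $y(r)=y(s)$ and $r\le s$.

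If $r=s$, both equal $t_{i+1}=t_j$. The common point would then lie just after a crossing of $L$ on one arc and just before a crossing on the other. It would be on both sides of $L$, which is impossible. So $r<s$.

*Closing.* By (2), $r$ is late, say in mode $p$. Thus $y(s)=y(r)\notin D_p$. For large $k$, the point $y(s_k)$ is outside $D_p$ and therefore inside the other domain. As there are only two modes, $s_k$ must be late in mode $p$.

By Lemma 1, $p$ is available at $s$. Since $y(s)\notin D_p$, the trajectory is in mode $p$ just before $s$. It is also in mode $p$ just before $r$. Lemma 2 gives a closed orbit, a contradiction. ∎

### Proof of Proposition 2

Fix $H'>H$ and suppose that $\mathcal S_{H'}$ has no closed orbit. By Lemma 2, each element of $M$ visits each point finitely often.

**Step 1: every countable set is avoided by some element of $M$.** For a point $z$ and an integer $k$, the set $\{y\in M:z\in y([-k,k])\}$ is closed. If it had interior in $M$, the shifts of any element would enter it at arbitrarily large times, giving infinitely many visits to $z$. So it is nowhere dense, and Baire's theorem proves the claim.

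**Step 2: the exceptional sets.** Call modes $p,q$ *parallel* if $\det(f_p,f_q)\equiv0$. By analyticity, this is an equivalence relation on the modes with $f_q\not\equiv0$. We define four exceptional sets.

*(a) Singular points.* Let $\Gamma$ be the union of the boundaries $\partial D_q$ and of the zero sets of $\det(f_p,f_q)$ for nonparallel pairs. It is closed, semianalytic and nowhere dense. Such a planar set is an analytic curve outside a discrete subset [10, Section 2]. On each component of this curve, each $f_q$ is tangent either everywhere or only at isolated points. Here a zero vector counts as tangent.

Hence there is a countable set $E\subseteq\Gamma$ such that every point of $\Gamma\setminus E$ has a neighbourhood $W$ with the following properties. The set $\Gamma\cap W$ is one arc, it divides $W$ into two sides, and each $f_q$ is either everywhere tangent or everywhere transversal to it.

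Each side lies in exactly one domain. Call these domains $D_a$ and $D_b$, where possibly $a=b$. Both contain the arc. No other domain meets $W$, since each domain is the closure of its interior.

*(b) Attracting points.* Call the arc *attracting* if $f_a$ points strictly towards side $b$ and $f_b$ points strictly towards side $a$. Let $P$ be the set of points of attracting arcs that some element of $M$ visits at a free time. We claim that each attracting arc contains at most one point of $P$, so that $P$ is countable.

The convex combination of $f_a$ and $f_b$ tangent to the arc never vanishes, since $x^*\notin D_a\cap D_b$. So trajectories of $\mathcal S$ slide along the arc in one direction. Suppose that $z_1,z_2\in P$ lie on the arc, with $z_2$ downstream of $z_1$. An element of $M$ that visits $z_2$ at a free time later comes arbitrarily close to $z_1$. From there, a trajectory of $\mathcal S$ reaches the arc near $z_1$ and slides to $z_2$. By Lemma 1 this closes an orbit, a contradiction.

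*(c) Singularities of the direction fields.* If $f_q\not\equiv0$, there are a closed discrete set $Z_q$ and an analytic unit vector field $v_q$ on $\mathbb R^2\setminus Z_q$ with $\det(f_q,v_q)\equiv0$.

Indeed, convergent power series form a factorial ring, and two coprime germs in two variables have at most an isolated common zero. So near each point, $f_q$ is a scalar multiple of an analytic field with at most an isolated zero. The line field spanned by $f_q$ therefore extends analytically outside a closed discrete set, and is orientable on a punctured neighbourhood of each point of that set. Its orientation double cover thus extends to $\mathbb R^2$ and is trivial. An orientation gives $v_q$.

*(d) Extreme arcs.* Let $K_q$ be the set of points $y'(t)$ such that $y'\in M$ is in mode $q$ near $t$. The field $f_q$ does not vanish on $K_q$. Choose a countable base of $\{f_q\ne0\}$ consisting of flow boxes of $f_q$. In each box $B$, call an orbit arc *extreme* if the transversal coordinate attains its maximum or minimum over $K_q\cap B$ on that arc.

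There are countably many extreme arcs. If a point of $K_q$ lies on none of them, then $K_q$ accumulates at that point from both sides of its local $f_q$-orbit.

*Choice of a trajectory.* By Step 1, fix $y\in M$ that avoids $E$, $P$, all the $Z_q$, and countable dense subsets of $\Gamma$ and of each extreme arc. Since $y$ is nowhere constant,
$$y\text{ spends no nondegenerate time interval in }\Gamma\text{ or in an extreme arc}.\tag{4}$$

**Step 3: $y$ is ordinary.** Every time lies in the interior of a compact interval on which $y$ stays in a disc disjoint from $\Gamma$, or in a neighbourhood $W$ as in (a). Up to the first free time $\tau$ of this interval, the mode is constant. If there is no free time, the mode is constant throughout. In the case of a disc, only one mode is available after $\tau$.

In the case of $W$, only $a$ and $b$ are available after $\tau$. A sojourn in the open side $b$ then consists of a piece in mode $a$ followed by a piece in mode $b$, where either piece may be empty. This is because only $b$ is available after a free time of the sojourn. The same holds with the sides exchanged.

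It remains to show that $y$ meets the arc at most once after $\tau$. Otherwise, by (4), there is a sojourn in one side, say side $b$, with both ends on the arc. An orbit of a field tangent to the arc can neither leave it nor reach it. A transversal field crosses it in only one direction. So the sojourn leaves the arc in mode $a$ and returns in mode $b$, and the arc is attracting. The return time is free, since the arc lies in $D_a\cap D_b$. Thus $y$ meets $P$, a contradiction.

**Step 4: $y$ has a transition between nonparallel modes.** Otherwise all modes used by $y$ are parallel to one of them, say $q$. Since $y$ avoids $Z_q$, it moves along a single orbit of $v_q$, possibly reversing direction.

Take a time $t$ that is not a transition time. By monotonicity of intersections, a sufficiently short transversal through $y(t)$ meets this orbit only at $y(t)$. The trajectory $y$ crosses the transversal at time $t$. By recurrence it does so infinitely often, and each time at the point $y(t)$. This is a contradiction.

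**Step 5: moving the transition.** Shift time so that $y$ passes from mode $p$ to a nonparallel mode $q$ at time $0$. Put $z=y(0)\in D_q$ and $c(h)=\phi_p(z,h)$. Since $y$ is nowhere constant, $f_p(z)$ and $f_q(z)$ are nonzero. Choose analytic coordinates $(\xi,u)$ centred at $z$ in which $f_q=\partial/\partial\xi$.

Fix $\tau\in(0,H'/2)$ such that $y$ stays in mode $q$ and in this chart on $[0,2\tau]$. Let $\varepsilon\in(0,H'-H)$ be so small that $y$ is in mode $p$ on $[-\varepsilon,0]$, and that $c(h)$ lies in the chart with $|\xi(c(h))|<\tau/2$ for $|h|\le\varepsilon$.

After decreasing $\varepsilon$, one of the intervals $J=[-\varepsilon,0]$ or $J=[0,\varepsilon]$ satisfies $c(J)\subseteq D_q$. If $z\notin\Gamma$, this holds because $z$ is interior to $D_q$. If $z\in\Gamma$, then $f_p$ is transversal to the arc through $z$ by (4), and $D_q$ contains one of its sides.

The analytic function $u\circ c$ is not constant. Otherwise $\det(f_p,f_q)$ would vanish along $c$, and $y$ would stay in $\Gamma$ just before time $0$, contrary to (4). Hence $u(c(J))$ contains a nonempty open interval $U$ with $0$ as an endpoint. Consider the open subset of the chart
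$$O=\{(\xi,u):|\xi-\tau|<\tau/2,\ u\in U\}.$$
Every point of $O$ has the form $\phi_q(c(h),d)$ with $h\in J$ and $0<d<H'$.

The point $y(\tau)=(\tau,0)$ belongs to $K_q$, and by (4) it lies on no extreme arc of $f_q$. Therefore $O$ meets $K_q$. So some element of $M$ is in $O$ and in mode $q$ throughout a time interval. The shifts of $y$ accumulate on that element as $T\to-\infty$. Since $y$ is ordinary, there is a time $t<-\varepsilon$ such that $y(t)\in O$ and $y$ is in mode $q$ near $t$. Write $y(t)=\phi_q(c(h),d)$ as above.

Now follow $y$, but leave mode $p$ at time $h$ instead of time $0$, and then stay in mode $q$ for a duration $d$. This is a nowhere constant trajectory of $\mathcal S_{H'}$, because $H+\varepsilon<H'$, $c(h)\in D_q$ and $d<H'$. It reaches the same point in mode $q$ at the two times $t<h+d$. Lemma 2 gives a closed orbit, a contradiction.

Finally, suppose that $x$ has bounded switching rate. Then all elements of $M$ are ordinary, so part (b) and Step 3 can be omitted. Every remaining contradiction produces an ordinary closed orbit. ∎

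### Proof of Proposition 3

Suppose that every bounded trajectory of $\mathcal S_H$ on $[0,\infty)$ converges to $x^*$. In particular, there is no closed orbit. All trajectories satisfy $|\dot x|\le C(1+|x|)$ for a constant $C$. Let $x$ be an unbounded trajectory, which is then defined on $[0,\infty)$. Its tails from free times are unbounded trajectories, so it meets the ray $R$ at arbitrarily large times.

*Return times.* We claim that for each compact $K$ there is $T_K$ such that $x$ meets $R$ during $(t,t+T_K]$ whenever $x(t)\in K$.

Otherwise there are $t_k\to\infty$ with $x(t_k)\in K$ and no meeting during $(t_k,t_k+k]$. By linear growth and Lemma 3, a subsequence of the shifts $x(t_k+\cdot)$ converges to a trajectory $y$ satisfying (1). The tails of $y$ from free times do not converge to $x^*$, so they are unbounded. Hence $y$ crosses $R$ transversally at a positive time, away from the endpoint. The approximating shifts must do so as well, a contradiction.

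It follows that $x$ meets $R$ at unbounded heights. Otherwise the claim and linear growth would make $x$ bounded.

*A rising arc.* Let $t_*$ be the first time that $x$ meets $R$, and put $K=x([0,t_*])$. By the claim and linear growth, we can choose a height $c$ above $K\cap R$ such that the next meeting after any visit of $x$ to $K$ has height at most $c$. The trajectory $x$ has a return arc $A$ from a height at most $c$ to a height above $c$. By the choice of $c$, the arc $A$ avoids $K$.

*A falling arc.* Let $b$ be a trajectory of $\mathcal S$ on $(-\infty,0]$ with $b(0)=x(0)$. Then $|b(s)|\to\infty$ as $s\to-\infty$. Otherwise Lemma 3 would give a limit of backward shifts of $b$. This limit is a trajectory of $\mathcal S$, so it enters $N$. Then $b$ would enter $N$ at a negative time, giving $x(0)\in N$ and making $x$ converge.

The curve formed by $b$ followed by $x|_{[0,t_*]}$ thus comes from infinity and ends on $R$ at a height at most $c$. Its first meeting with $R$ at a height at most $c$ ends a return arc $B$ whose initial height exceeds $c$, and may be $\infty$.

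By Lemma 4, $A$ meets $B$. Since $A$ avoids $K$, the common point has the form $x(t)=b(s)$ with $s<0<t$. Following $x$ on $[0,t]$ and then $b$ on $[s,0]$ gives a closed orbit, a contradiction. ∎

### Proof of Remark 2

For $H>0$, a trajectory with finitely many transitions on a bounded interval can be continued in any mode whose domain contains its endpoint. The neighbourhood $N$ exists as before, and all elements of $M$ are ordinary. If one were constant on an interval, its value $z$ would satisfy $f_q(z)=0$ and $z\in D_q$ for some $q$. This again forces $z=x^*$, so Lemma 3 holds. Part (b) and Step 3 in the proof of Proposition 2 are not needed.

The only remaining use of the condition $0\notin F(z)$ is (3). The proof of Proposition 1 works at any point of $y$ where (3) holds, so suppose that (3) fails along all of $y$.

The trajectory $y$ uses both modes, so by recurrence it has two consecutive transitions. Let $\gamma$ be the piece between them. It is a simple arc by Lemma 2. Along $\gamma$, the other vector field is a nonpositive multiple of the active one. So after the second transition, $y$ turns back into $\gamma$ and stays there until it reaches an endpoint. Both endpoints were visited at free times, so by (2) it never reaches one.

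Thus $y$ remains in $\gamma$. By recurrence it approaches both endpoints infinitely often, and therefore visits an interior point of $\gamma$ infinitely often. Lemma 2 gives an ordinary closed orbit. ∎
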